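# How many linear constraints must be coupled to smooth the k-th power penalty function?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the $k$-th power penalty term of $m$ linear inequalities in $n$ variables, $0<k\le1$, is approximated uniformly on $\mathbb R^n$ by functions with $L$-Lipschitz gradient. We ask how much accuracy is lost, as $L\to\infty$, if the approximation must be a sum of functions of at most $q$ constraint values each. For systems with at most $r$ variables per constraint, $r\ge2$ fixed, the worst-case ratio to the best unrestricted error is proved to be of order
$$\Big(1+q^{-2}\min\{n^{(2-k)/2},\,m^{(2-k)/(4-k)}\}\Big)^{k/(2-k)}$$
for every $q$. For the $l_1$ penalty of such systems, it is therefore necessary and sufficient to couple on the order of $\min\{n^{1/4},m^{1/6}\}$ constraints to guarantee a bounded ratio. For arbitrary linear systems with $m$ unrestricted, the same law in $n$ and $q$ is proved for $q\le n^{(2-k)^2/(16-4k)}$. The lower bound comes from nondegenerate transportation constraints, and the upper bounds from explicit $C^\infty$ exterior penalty functions.

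## 1 Introduction

Our setting is the linearly constrained problem
$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)=a_i\cdot x-b_i\le0,\quad i=1,\dots,m,\quad x\in\mathbb R^n,$$
where $f\ge0$ and $a_i\ne0$. With $t_+=\max\{t,0\}$, its $k$-th power penalty function is
$$F(x,\rho)=f(x)^k+\rho\,\Phi(x),\qquad \Phi(x)=\sum_{i=1}^m g_i(x)_+^k .$$
The case $k=1$ is due to Zangwill [18], and other powers were studied by Rubinov et al. [15]. We treat the whole nonsmooth range $0<k\le1$.

Pinar and Zenios [13] and Yang et al. [17] smoothed such penalties by replacing $t_+^k$ with a differentiable function in every term. Binh and Yan [2] proposed another replacement $p_\epsilon^k$ and stated the estimate $0\le F-F_\epsilon\le\frac12m\rho\epsilon^k$. (Their function contains a term $\epsilon\ln t$, so the left inequality fails for large violations. We do not use this estimate.) Since the error can always be reduced by decreasing $\epsilon$, it has to be compared at a fixed level of smoothness.

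Nesterov [11] and Beck and Teboulle [1] studied this trade-off for convex functions, and Lasry and Lions [9] gave a dimension-free regularization of nonconvex functions. Samakhoana and Grimmer [16] characterized the optimal convex smoothings of sublinear functions. Applied to $\Phi$ as a whole, these envelope constructions in general couple all the constraints. On the side of lower bounds, Duchi et al. [5] showed that Gaussian and uniform convolution can lose a factor $\sqrt n$. Kornowski and Shamir [8] proved a similar bound for efficient black-box smoothers of nonconvex Lipschitz functions. These results do not say how much coupling is needed when the constraints are known and the smoothing may be tailored to them. That is the question studied here.

Following the idea of partial separability of Griewank and Toint [6], we say that $G:\mathbb R^n\to\mathbb R$ has *order at most $q$* if
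$$G(x)=\sum_{S\subset\{1,\dots,m\},\ |S|\le q}G_S\big((g_i(x))_{i\in S}\big).$$
The functions $G_S$ are arbitrary and may depend on all the data $a_i,b_i$. Term-by-term smoothings and convolutions of $\Phi$ have order one. Sums of envelopes of possibly overlapping batches of $q$ terms have order at most $q$. So does the expected output of any randomized procedure that sees $x$ only through $q$ adaptively chosen constraint values.

Call $G$ *$L$-smooth* if its gradient is $L$-Lipschitz in the Euclidean norm $|\cdot|$. Let $E(L)$ be the infimum of $\sup_{\mathbb R^n}|\Phi-G|$ over all $L$-smooth $G$, and let $E_q(L)$ be the infimum over those of order at most $q$. The *loss* of order $q$ is
$$\Lambda_q=\limsup_{L\to\infty}\frac{E_q(L)}{E(L)}\ \ge1 .$$
The limit $L\to\infty$ corresponds to $\epsilon\to0$ in [2]. A system is *$r$-sparse* if every $a_i$ has at most $r$ nonzero entries. Put
$$\kappa=\frac{k}{2-k},\qquad K=\min\{n^{1-k/2},\ m^{(2-k)/(4-k)}\}.$$

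Our main result, Theorem 4.4, states that the worst loss of $r$-sparse systems is of order $(1+K/q^2)^\kappa$ for each fixed $r\ge2$ and all $q$. For arbitrary systems in $n$ variables it is of order $(n^{1-k/2}/q^2)^\kappa$, provided $q\le n^{(2-k)^2/(16-4k)}$. In particular, coupling a bounded number of constraints improves the worst case by only a constant factor.

The lower bound adapts the polynomial method of Nisan and Szegedy [12]. The upper bounds use the Fejér–Korovkin kernel [7], in a way suggested by quantum amplitude estimation [3]. The estimate of $E(L)$ rests on Maurey's change of density [10].

Section 2 determines $E(L)$ up to constants for large $L$. Section 3 gives two algorithms that build smoothings of order $q$. Section 4 presents the extremal example and the main theorem, and Section 5 lists what remains open.

## 2 Smoothing the k-th power penalty function

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to positive factors depending only on $k$. A subscript $r$ allows dependence on $r$ as well. Note that $0<\kappa\le1$, $1+\kappa=2/(2-k)$ and $(1+\kappa)k/2=\kappa$.

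Let $\mu=\max_{s>0}(s^k-s^2)>0$. By scaling,
$$\max_{s>0}\,(As^k-Ds^2)=\mu A^{1+\kappa}D^{-\kappa}\qquad(A,D>0).\tag{1}$$
Every $L$-smooth function satisfies
$$|G(x+h)+G(x-h)-2G(x)|\le L|h|^2.\tag{2}$$

**Definition 2.1.** A set $I$ of indices is *concurrent* if the functions $g_i$, $i\in I$, have a common zero, feasible or not. Put
$$H=\max\Big\{\sum_{i\in I}|a_i\cdot h|^k:\ I\text{ concurrent},\ |h|=1\Big\}.$$

If $I$ is not concurrent, then $\inf_x\max_{i\in I}|g_i(x)|>0$, because linear subspaces are closed. Hence there is $\delta>0$ such that $\{i:|g_i(x)|\le\delta\}$ is concurrent for every $x$. Fix a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[-\delta/2,\delta/2]$ and vanishes outside $(-\delta,\delta)$. Define
$$\theta_i(x)=\theta(g_i(x)),\qquad N(x)=\{i:\theta_i(x)=1\}.$$
Let $\gamma$ be the $k$-th absolute moment of a standard normal variable.

**Lemma 2.2.** *For all $x,h\in\mathbb R^n$ and every positive semidefinite matrix $V$,*
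$$\sum_i\theta_i(x)|a_i\cdot h|^k\le H|h|^k,\qquad \sum_i\theta_i(x)(a_i^TVa_i)^{k/2}\le\frac H\gamma(\operatorname{tr}V)^{k/2}.\tag{3}$$

*Proof.* The first inequality holds because $\{i:\theta_i(x)>0\}$ is concurrent. Apply it to a centered Gaussian vector $h$ with covariance $V$. The second follows from $\mathbb E|a_i\cdot h|^k=\gamma(a_i^TVa_i)^{k/2}$ and $\mathbb E|h|^k\le(\operatorname{tr}V)^{k/2}$. ∎

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put $\varphi_\epsilon(t)=t_+^k\chi(t/\epsilon)$. This function is $C^\infty$, agrees with $t_+^k$ outside $(0,\epsilon)$, and satisfies
$$0\le t_+^k-\varphi_\epsilon(t)\le\epsilon^k,\qquad|\varphi_\epsilon'|\le M\epsilon^{k-1},\qquad|\varphi_\epsilon''|\le M\epsilon^{k-2},$$
where $M$ depends only on $k$.

All our smoothings have the form
$$G_\epsilon(x)=\sum_{i=1}^m\sum_\alpha\psi_{i\alpha}(x)\,\varphi_{\epsilon w_{i\alpha}}(g_i(x)).\tag{4}$$
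The inner sums are finite, and the *widths* $w_{i\alpha}$ are positive constants. The *weights* $\psi_{i\alpha}$ are polynomials in $\theta_1(x),\dots,\theta_m(x)$ with $\psi_{i\alpha}(x)\ge0$ and $\sum_\alpha\psi_{i\alpha}(x)=1$ for all $x$. Thus $G_\epsilon$ is $C^\infty$, zero on the feasible set and positive elsewhere. If the weights have degree at most $q-1$, then $G_\epsilon$ has order at most $q$.

**Lemma 2.3.** *Suppose that for all $x$ and all unit vectors $h$,*
$$\sum_{i\in N(x)}\sum_\alpha\psi_{i\alpha}(x)w_{i\alpha}^k\le A,\qquad\sum_{i\in N(x)}\sum_\alpha\psi_{i\alpha}(x)w_{i\alpha}^{k-2}(a_i\cdot h)^2\le D.\tag{5}$$
*Then $0\le\Phi-G_\epsilon\le A\epsilon^k$ for small $\epsilon$, and $\sup\|\nabla^2G_\epsilon\|\le(MD+o(1))\epsilon^{k-2}$ as $\epsilon\to0$. Consequently*
$$\limsup_{L\to\infty}L^\kappa E(L)\le A(MD)^\kappa .$$
*The same bound holds for $E_q$ if the weights have degree at most $q-1$.*

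*Proof.* Take $\epsilon$ so small that all $\epsilon w_{i\alpha}<\delta/2$. If $i\notin N(x)$, then $|g_i(x)|>\delta/2$. The $i$-th term of (4) then equals $(g_i)_+^k$ near $x$, and its Hessian at $x$ is bounded independently of $x$ and $\epsilon$. Only indices in $N(x)$ contribute to the error, which gives the first claim.

If $i\in N(x)$, then $|g_i(x)|\le\delta$. The weights have bounded first and second derivatives. So the terms of the Hessian in which a weight is differentiated are $O(\epsilon^{k-1})$, uniformly in $x$. The remaining terms form a symmetric matrix of norm at most $MD\epsilon^{k-2}$.

Finally, for $D'>MD$ and large $L$, choose $\epsilon=(D'/L)^{1/(2-k)}$. Then $G_\epsilon$ is $L$-smooth with error at most $A(D'/L)^\kappa$. ∎

The next lemma is a finite-dimensional change of density in the sense of [10].

**Lemma 2.4.** *For each nonempty concurrent set $I$ there are $w_i>0$, $i\in I$, such that for all unit vectors $h$,*
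$$\sum_{i\in I}w_i^{k-2}(a_i\cdot h)^2\le\sum_{i\in I}w_i^k\le H/\gamma .$$

*Proof.* Let $V$ maximize $\sum_{i\in I}(a_i^TVa_i)^{k/2}$ among positive semidefinite matrices of trace one, and put $w_i=(a_i^TVa_i)^{1/2}$. If some $w_i$ were zero, passing to $(1-t)V+t\,\mathrm{Id}/n$ would gain a multiple of $t^{k/2}$ and lose only $O(t)$. So all $w_i$ are positive. The derivative in the direction $hh^T-V$ is nonpositive, which is the first inequality. The second is (3) at a common zero of the $g_i$, $i\in I$. ∎

**Theorem 2.5.** *For every system, $E(L)\asymp H^{1+\kappa}L^{-\kappa}$ for all sufficiently large $L$.*

*Proof.* Let $I$ and $h$ attain $H$, and let $x$ be a common zero for $I$. The terms of $\Phi$ that are inactive at $x$ are smooth near $x$. Hence, for some $C$ and all small $s>0$,
$$\Phi(x+sh)+\Phi(x-sh)-2\Phi(x)\ge Hs^k-Cs^2 .$$
By (2), $4E(L)\ge Hs^k-(L+C)s^2$. The maximizing $s$ tends to zero as $L\to\infty$, so (1) gives the lower bound.

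For the upper bound, index the inner sum in (4) by the concurrent sets $I$, and put
$$\psi_{iI}=\prod_{j\in I}\theta_j\prod_{j\notin I}(1-\theta_j).$$
These weights sum to one, since the product vanishes identically when $I$ is not concurrent. Take $w_{iI}$ from Lemma 2.4 if $i\in I$, and $w_{iI}=1$ otherwise. If $\psi_{iI}(x)\ne0$, then $N(x)\subset I$. Hence (5) holds with $A=D=H/\gamma$, and Lemma 2.3 applies. ∎

In particular, weights of degree at most $q-1$ that satisfy (5) give
$$\Lambda_q\lesssim AD^\kappa/H^{1+\kappa}.\tag{6}$$

**Remark 1.** The uniform error is exactly what governs estimates of optimal values that hold for all objectives. Let $G$ be continuous with $\Phi-G$ bounded. The infima of $f^k+\rho\Phi$ and $f^k+\rho G$ differ by at most $\rho\sup|\Phi-G|$. Taking $f(x)^k=1+c|x-z|^2$ with $z$ arbitrary and $c\to\infty$ shows that this bound cannot be improved.

## 3 Smoothing algorithms of order q

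The widths should grow where many active constraints bend $\Phi$ in the same direction. We measure this by quantities that are linear in the $\theta_i$. The following lemma converts such a quantity into weights of low degree.

**Lemma 3.1.** *For every integer $p\ge1$ there are numbers $Y_0,\dots,Y_p\ge1$ and polynomials $Q_0,\dots,Q_p$ of degree at most $p-1$, nonnegative on $[0,1]$ and with sum one, such that*
$$\sum_\alpha Q_\alpha(\tau)Y_\alpha^\beta\le7(1+p^2\tau)^\beta\qquad(0\le\tau\le1,\ -1\le\beta\le1).$$

*Proof.* Put $s_j=\sin\frac{\pi j}{p+1}$, and let
$$J(t)=\Big|\sum_{j=1}^ps_je^{\mathrm ijt}\Big|^2\Big/\sum_{j=1}^ps_j^2$$
be the Fejér–Korovkin kernel. It is a nonnegative trigonometric polynomial of degree $p-1$ with mean one. Since $s_{j-1}+s_{j+1}=2s_j\cos\frac\pi{p+1}$, the mean of $J(t)\cos t$ is $\cos\frac\pi{p+1}$. So the mean of $J(t)\sin^2(t/2)$ is $\sin^2\frac{\pi}{2p+2}\le\pi^2/(4p^2)$.

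With $t_\alpha=2\pi\alpha/(p+1)$ and $\tau=\sin^2(t/2)$, define
$$Q_\alpha(\tau)=\frac{J(t_\alpha-t)+J(t_\alpha+t)}{2(p+1)},\qquad Y_\alpha=1+p^2\sin^2\frac{t_\alpha}2 .$$
The first expression is even in $t$, so it is a polynomial in $\tau$ of degree at most $p-1$. Averaging over $p+1$ equally spaced points gives the mean of any trigonometric polynomial of degree at most $p$. In particular $\sum_\alpha Q_\alpha=1$.

We have $\big||\sin u|-|\sin v|\big|\le|\sin(u\pm v)|$ and $1+(u+v)^2\le2(1+u^2)(1+v^2)$. Hence, for either sign,
$$\Big(\frac{Y_\alpha}{1+p^2\tau}\Big)^\beta\le2\Big(1+p^2\sin^2\frac{t_\alpha\pm t}2\Big).$$
Multiply by $J(t_\alpha\pm t)/(2p+2)$ and sum over $\alpha$ and both signs. The right side sums to at most $2(1+\pi^2/4)<7$. ∎

For sparse systems the relevant quantities are column sums, as in diagonal preconditioning [14], but taken over the nearly active rows only. Variables that occur in no constraint are ignored.

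**Algorithm 3.1** ($r$-sparse systems)

**Step 1:** Put $p=\lceil q/r\rceil$, and take $Q_\alpha,Y_\alpha$ from Lemma 3.1.

**Step 2:** For each variable $j$, put
$$T_j(x)=\sum_i\theta_i(x)|a_{ij}|^k,\qquad\bar T_j=\min\Big\{H,\sum_i|a_{ij}|^k\Big\},\qquad Z_{j\alpha}=\frac{\bar T_jY_\alpha}{p^2}.$$

**Step 3:** Let $S_i$ be the support of $a_i$. For $\alpha\in\{0,\dots,p\}^{S_i}$, use in (4)
$$\psi_{i\alpha}=\prod_{j\in S_i}Q_{\alpha_j}(T_j/\bar T_j),\qquad w_{i\alpha}=\max_{j\in S_i}|a_{ij}|\,Z_{j\alpha_j}^{1/(2-k)}.$$

**Theorem 3.2.** *For every $r$-sparse system and every $q\ge1$,*
$$\Lambda_q\lesssim_r(1+K/q^2)^\kappa .$$

*Proof.* By (3), $0\le T_j\le\bar T_j$. So the weights are nonnegative and sum to one. Their degree is at most $r(p-1)\le q-1$. By Lemma 3.1,
$$\sum_\alpha Q_\alpha(T_j/\bar T_j)Z_{j\alpha}^\beta\le7(T_j+\bar T_j/p^2)^\beta\qquad(|\beta|\le1).\tag{7}$$
The definition of the widths and the Cauchy–Schwarz inequality give
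$$w_{i\alpha}^{k-2}(a_i\cdot h)^2\le r\sum_{j\in S_i}\frac{|a_{ij}|^kh_j^2}{Z_{j\alpha_j}},\qquad w_{i\alpha}^k\le\sum_{j\in S_i}|a_{ij}|^kZ_{j\alpha_j}^\kappa .$$
By (7) with $\beta=-1$, the second condition in (5) holds with $D=7r$. By (7) with $\beta=\kappa$, the first sum in (5) is at most
$$7\sum_jT_j^{1+\kappa}+7p^{-2\kappa}\sum_jT_j\bar T_j^\kappa .\tag{8}$$

Apply (3) with $V=\operatorname{diag}(T_j^{1+\kappa})$. Since $(a_i^TVa_i)^{k/2}\ge r^{-1}\sum_j|a_{ij}|^kT_j^\kappa$, we obtain $\operatorname{tr}V\le(rH/\gamma)(\operatorname{tr}V)^{k/2}$. That is,
$$\|T(x)\|_{1+\kappa}\le rH/\gamma\qquad\text{for all }x.\tag{9}$$
This bounds the first term of (8). By Hölder's inequality and $\bar T_j\le H$, it also gives, for any set $J$ of variables,
$$\sum_{j\in J}T_j\bar T_j^\kappa\lesssim_r|J|^{k/2}H^{1+\kappa}.\tag{10}$$

To obtain a bound in terms of $m$, let $v_j=\max_i|a_{ij}|^k$, attained in row $i(j)$. Order the variables uniformly at random, and keep $j$ if it comes first in $S_{i(j)}$. Each $j$ is kept with probability at least $1/r$. The rows $a_{i(j)}$ of the kept variables have distinct leading positions. They are therefore linearly independent, and their constraints have a common zero $x$. At that point $T_j(x)\ge v_j$ for every kept $j$. Applying (9) and taking expectations gives
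$$\sum_jv_j^{1+\kappa}\le r(rH/\gamma)^{1+\kappa}.$$

Now let $R=m^{(2-k)/(4-k)}$. A variable that occurs in at most $R$ constraints has $\bar T_j\le Rv_j$. There are at most $rm/R$ other variables. Use Hölder's inequality for the first group and (10) for the second:
$$\sum_jT_j\bar T_j^\kappa\lesssim_rR^\kappa\|T\|_{1+\kappa}\|v\|_{1+\kappa}^\kappa+(m/R)^{k/2}H^{1+\kappa}\lesssim_rm^{k/(4-k)}H^{1+\kappa}.$$
By (10) for all variables, the same sum is also $\lesssim_r n^{k/2}H^{1+\kappa}$. Since $K^\kappa=\min\{n^{k/2},m^{k/(4-k)}\}$ and $p\ge q/r$, we may take $A\lesssim_rH^{1+\kappa}(1+K/q^2)^\kappa$. The claim follows from (6). ∎

For dense systems there are no preferred coordinates, and we use the correlations between normals instead.

**Algorithm 3.2** (arbitrary systems)

**Step 1:** Take $Q_\alpha,Y_\alpha$ from Lemma 3.1 with $p=q$. Put $\lambda=q^2$ and $\eta=\lambda^{-1-\kappa}$.

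**Step 2:** Put $u_i=a_i/|a_i|$, $\nu_i(x)=\theta_i(x)|a_i|^k/H$ and
$$\tau_i(x)=\sum_{j:\ |u_i\cdot u_j|>\eta}\nu_j(x)\,|u_i\cdot u_j| .$$

**Step 3:** Use $\psi_{i\alpha}=Q_\alpha(\tau_i)$ and $w_{i\alpha}=|a_i|Y_\alpha^{1/(2-k)}$ in (4).

**Theorem 3.3.** *For every system in $n$ variables and every $q\ge1$,*
$$\Lambda_q\lesssim q^{-2\kappa}\big(n^{k/2}+q^{2\kappa(2+\kappa)}\big).$$

*Proof.* Fix $x$. For unit vectors $h$ and positive semidefinite $V$, (3) reads
$$\sum_i\nu_i|u_i\cdot h|^k\le1,\qquad\sum_i\nu_i(u_i^TVu_i)^{k/2}\le\gamma^{-1}(\operatorname{tr}V)^{k/2}.\tag{11}$$
Since $k\le1$, the choice $h=u_i$ shows that $0\le\tau_i\le1$. So the weights are admissible, and they have degree at most $q-1$.

We first estimate $D$. Put $c_i=(1+\lambda\tau_i)^{-1}$. By Lemma 3.1, the second sum in (5) is at most $7H\sum_i\nu_ic_i(u_i\cdot h)^2$. Let
$$S=\{i:|u_i\cdot h|^{2-k}>1/\lambda\}.$$
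By (11), the indices outside $S$ contribute at most $1/\lambda$ to $\sum_i\nu_ic_i(u_i\cdot h)^2$, and $\sum_{i\in S}\nu_i\le\lambda^\kappa$.

The matrix $\sum_{i\in S}\nu_ic_iu_iu_i^T$ has the same nonzero eigenvalues as $\big(c_i(u_i\cdot u_j)\nu_j\big)_{i,j\in S}$. The absolute row sums of the latter are at most
$$c_i(\tau_i+\eta\lambda^\kappa)\le2/\lambda .$$
Hence the indices in $S$ contribute at most $2/\lambda$, and we may take $D=21H/\lambda$.

We next estimate $A$. Put $W=\sum_j\nu_ju_ju_j^T$, so that $\tau_i\le u_i^TWu_i/\eta$. By Lemma 3.1, the first sum in (5) is at most
$$7H\Big(\sum_i\nu_i+(\lambda/\eta)^\kappa X\Big),\qquad X=\sum_i\nu_i(u_i^TWu_i)^\kappa .$$
Taking $V=\mathrm{Id}$ in (11) gives $\sum_i\nu_i\le n^{k/2}/\gamma$. For every unit vector $u$, Jensen's inequality in an eigenbasis of $W$ gives
$$u^TW^\kappa u\le(u^TWu)^\kappa\le(u^TW^{1+\kappa}u)^{k/2}.$$
Sum these inequalities with weights $\nu_i$ and apply (11):
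$$\operatorname{tr}W^{1+\kappa}\le X\le\gamma^{-1}(\operatorname{tr}W^{1+\kappa})^{k/2}\le\gamma^{-1}X^{k/2}.$$
Thus $X\le\gamma^{-1-\kappa}$, and we may take $A\lesssim H(n^{k/2}+\lambda^{\kappa(2+\kappa)})$. The claim follows from (6). ∎

**Remark 2.** Both algorithms take $H$ and $\delta$ as data, and we do not claim that these are easy to compute. The resulting functions need not be convex, even for $k=1$.

## 4 An extremal example

The following system shows that the factor $q^{-2\kappa}$ gained in Section 3 is the best possible.

**Example 4.1.** Let $d\ge1$ be an integer and $B=\lceil d^{1-k/2}\rceil\le d$. For $(x,y)\in\mathbb R^d\times\mathbb R^B$, consider the $dB$ constraints
$$g_{jl}(x,y)=x_j+\frac{y_l}{\sqrt d}-b_{jl}\le0,\qquad1\le j\le d,\quad1\le l\le B .$$
Up to scaling, these are the dual constraints of a transportation problem. Regard the pairs $(j,l)$ as the edges of a complete bipartite graph. Choose $b$ so that its alternating sum around every cycle is nonzero. This holds for almost every $b$, and in particular when the $b_{jl}$ are distinct powers of two.

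**Lemma 4.2.** *In Example 4.1, the active gradients are linearly independent at every point, and $H\le4B$. Hence $E(L)\lesssim dL^{-\kappa}$ for all large $L$.*

*Proof.* Around a cycle, the alternating sum of the $g_{jl}$ is a nonzero constant. So every concurrent set $I$ is a forest, and removing leaves one at a time shows that its gradients are independent.

Let $n_j$ be the number of edges $(j,l)$ in $I$. For a forest, $\sum_j(n_j-1)_+\le B$ and $|I|\le2d$. For a unit vector $(h,h')$, it follows that
$$\sum_{(j,l)\in I}\Big|h_j+\frac{h'_l}{\sqrt d}\Big|^k\le\sum_j|h_j|^k+B+2d\cdot d^{-k/2}\le3d^{1-k/2}+B\le4B .$$
Since $B^{1+\kappa}\le4d$, Theorem 2.5 gives the last claim. ∎

We use Markov's inequality [4]: a real polynomial $U$ of degree at most $N$ satisfies $\max_{[0,1]}|U'|\le2N^2\max_{[0,1]}|U|$.

**Theorem 4.3.** *In Example 4.1, for every $q\ge1$ and every $L>0$,*
$$E_q(L)\ge\frac{\mu d}4\Big(\frac B{8q^2L}\Big)^\kappa .$$

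*Proof.* Let $G$ be $L$-smooth of order at most $q$. Put $\Psi=\Phi-G$, and assume that $\mathcal E=\sup|\Psi|$ is finite. We write points as $(x,z)$ with $z=y/\sqrt d$, so that $g_{jl}=x_j+z_l-b_{jl}$.

Fix $s>0$, and let $\Delta_j$ be the centered second difference with step $s$ in the variable $x_j$. Then
$$|\Delta_jG|\le Ls^2,\qquad\Delta_j\Phi=\sum_lv(g_{jl}),\qquad v(t)=(t+s)_+^k+(t-s)_+^k-2t_+^k .$$
The function $v$ is bounded, $v(0)=s^k$, and $v(t)\to0$ as $|t|\to\infty$.

Take the following independent random variables:

- $z_1,\dots,z_B$ and $t$, uniform on $[-T,T]$;
- $\ell_1,\dots,\ell_d$, uniform on $\{1,\dots,B\}$;
- $\xi_1,\dots,\xi_d$, uniform on $\{-1,1\}$.

Below, $o(1)$ refers to $T\to\infty$ and is uniform in the finitely many indices.

*Step 1: a direction in which $G$ must reproduce a single kink.* For $\zeta\in\mathbb R^B$ and $0\le j\le d$, define $X^j(\zeta)\in\mathbb R^d$ by
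$$X^j_i(\zeta)=b_{i\ell_i}-\zeta_{\ell_i}+s\,\xi_i\,\mathbf 1_{\{i\le j\}},$$
and put $W^j=(X^j(z),z)$. The point $W^j$ is obtained from $W^{j-1}$ by an independent step $s\xi_j$ in the variable $x_j$. Therefore
$$\frac12\sum_{j=1}^d\mathbb E\,\Delta_j\Psi(W^{j-1})=\mathbb E\,\Psi(W^d)-\mathbb E\,\Psi(W^0)\le2\mathcal E .$$
Choose $j$, possibly depending on $T$, with $\mathbb E\,\Delta_j\Psi(W^{j-1})\le4\mathcal E/d$.

At $W^{j-1}$ we have $g_{j\ell_j}=0$. For $l\ne\ell_j$, the value $g_{jl}$ differs from $z_l-z_{\ell_j}$ by a bounded amount, so $|g_{jl}|\to\infty$ in probability. Hence $\mathbb E\,\Delta_j\Phi(W^{j-1})=s^k+o(1)$, and
$$\mathbb E\,\Delta_jG(W^{j-1})\ge s^k-4\mathcal E/d-o(1).\tag{12}$$

*Step 2: a bounded polynomial of low degree.* For $\omega\in\{0,1\}^B$, define $W_\omega=(x^\omega,z^\omega)$ by
$$z^\omega_l=\begin{cases}b_{jl}-t,&\omega_l=1,\\ z_l,&\omega_l=0,\end{cases}\qquad x^\omega_j=t,\qquad x_i^\omega=X_i^{j-1}(z^\omega)\quad(i\ne j).$$
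Setting $\omega_l=1$ makes the constraint $(j,l)$ active. Put $\Gamma(\omega)=\mathbb E\,\Delta_jG(W_\omega)$, so that $|\Gamma|\le Ls^2$.

Fix the random variables. At $W_\omega$, and at its two shifts in $x_j$, each value $g_{il}$ depends only on the bits $\omega_l$ and $\omega_{\ell_i}$. Since $G$ has order at most $q$, the quantity $\Delta_jG(W_\omega)$ is a sum of functions of at most $2q$ bits each. It is thus a multilinear polynomial in $\omega$ of degree at most $2q$, and so is its expectation $\Gamma$.

*Step 3: the linear coefficients.* For $\omega=0$, the coordinate $x_j=t$ is independent of all the others. Since $\Psi$ is bounded and $t$ is uniform on $[-T,T]$, we have $\mathbb E\,\Delta_j\Psi(W_0)=o(1)$. Also $\mathbb E\,\Delta_j\Phi(W_0)=\sum_l\mathbb E\,v(t+z_l-b_{jl})=o(1)$. Thus $\Gamma(0)=o(1)$.

Now let $\omega=e_l$ be a unit vector. Then $x_j^\omega=b_{jl}-z_l^\omega$, so $W_\omega$ is built from $z^\omega$ exactly as $W^{j-1}$ is built from $z$ when $\ell_j=l$. The laws of $z^\omega$ and $z$ differ by $O(1/T)$ in total variation, and $\Delta_jG$ is bounded. Hence
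$$\Gamma(e_l)=\mathbb E\big[\Delta_jG(W^{j-1})\mid\ell_j=l\big]+o(1).$$
Summing over $l$ and using (12),
$$\sum_{l=1}^B\big(\Gamma(e_l)-\Gamma(0)\big)\ge B(s^k-4\mathcal E/d)-o(1).\tag{13}$$

*Step 4: Markov's inequality.* Put $U(p)=\Gamma(p,\dots,p)$, a polynomial of degree at most $2q$. For $p\in[0,1]$, it is the mean of $\Gamma(\omega)$ over independent Bernoulli bits with parameter $p$. So $|U|\le Ls^2$ on $[0,1]$. The left side of (13) equals $U'(0)$, which is at most $8q^2Ls^2$. Letting $T\to\infty$ gives
$$\frac{4\mathcal E}d\ge s^k-\frac{8q^2L}{B}s^2 .\tag{14}$$
Maximizing over $s$ by (1) proves the theorem. ∎

We can now state the main result.

**Theorem 4.4.** *Let $0<k\le1$, $m,n\ge2$ and $q\ge1$.*

*(a) For $r\ge2$, the supremum of $\Lambda_q$ over all $r$-sparse linear systems with at most $m$ constraints and at most $n$ variables is*
$$\asymp_r\Big(1+\frac{\min\{n^{1-k/2},\,m^{(2-k)/(4-k)}\}}{q^2}\Big)^{k/(2-k)} .$$

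*(b) If $q\le n^{(2-k)^2/(16-4k)}$, the supremum of $\Lambda_q$ over all finite linear systems in at most $n$ variables is*
$$\asymp\Big(\frac{n^{1-k/2}}{q^2}\Big)^{k/(2-k)} .$$
*The lower bound in (b) holds for every $q$.*

*Proof.* The upper bound in (a) is Theorem 3.2. The condition in (b) is equivalent to $q^{2\kappa(2+\kappa)}\le n^{k/2}$, so the upper bound in (b) follows from Theorem 3.3.

Example 4.1 is 2-sparse. By Lemma 4.2, Theorem 4.3 and $\Lambda_q\ge1$, it satisfies $\Lambda_q\gtrsim(1+B/q^2)^\kappa$. For (a), take
$$d=\big\lfloor\min\{n/2,\ (m/2)^{2/(4-k)}\}\big\rfloor\ge1 .$$
Then $d+B\le n$, $dB\le2d^{2-k/2}\le m$ and $B\gtrsim K$. For (b), take $d=\lfloor n/2\rfloor$. ∎

By (a), an order proportional to $\sqrt K$ is necessary and sufficient to guarantee a bounded loss on sparse systems. Table 1 lists the exponents for three common powers.

**Table 1:** Exponents in Theorem 4.4

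| $k$ | Gain $q^{2\kappa}$, for $q\le\sqrt K$ | Order for bounded loss (sparse systems) | Range of (b) |
|---|---|---|---|
| $1$ | $q^2$ | $\min\{n^{1/4},m^{1/6}\}$ | $q\le n^{1/12}$ |
| $2/3$ | $q$ | $\min\{n^{1/3},m^{1/5}\}$ | $q\le n^{2/15}$ |
| $1/2$ | $q^{2/3}$ | $\min\{n^{3/8},m^{3/14}\}$ | $q\le n^{9/56}$ |

**Remark 3.** For $1/2<k<1$, the function of [2] is a multiple of $t_+^{2k}$ near zero, so its derivative is only Hölder continuous. Allowing such regularity does not remove the obstruction. Fix $\beta\in(k,2]$, and replace $L$-smoothness by continuity together with (2) with right side $L|h|^\beta$. Constants may now depend on $\beta$.

The proof of Theorem 4.3 gives (14) with $s^\beta$ in place of $s^2$. Hence $E_q(L)\gtrsim d\,(B/(q^2L))^{k/(\beta-k)}$.

On the other hand, the functions $G_\epsilon$ of Theorem 2.5 have error $\lesssim H\epsilon^k$ and Hessian norm $\lesssim H\epsilon^{k-2}$ for $\epsilon\le\epsilon_0$. For small $\epsilon$ they satisfy the new condition with $L\asymp H\epsilon^{k-\beta}$:

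- for $|h|\le\epsilon$, by the Hessian bound;
- for $\epsilon\le|h|\le\epsilon_0$, because comparison with $G_{|h|}$ bounds the second difference by a multiple of $H|h|^k$;
- for $|h|\ge\epsilon_0$, because $\Phi$ is $k$-Hölder, so the second difference is $O(|h|^\beta)$ uniformly in $\epsilon$.

Thus $E(L)\lesssim H(H/L)^{k/(\beta-k)}$ for large $L$. Since $H\le4B$, the loss in Example 4.1 is $\gtrsim d^{k/2}q^{-2k/(\beta-k)}$.

## 5 Conclusions

For linear constraints and $0<k\le1$, no choice of scalar smoothing functions, and no coupling of boundedly many constraints, comes within a constant factor of the best smoothing on all systems. This failure already occurs with two variables per constraint and linearly independent active gradients. For sparse systems, as $L\to\infty$, coupling $q$ constraints reduces the worst loss by a factor of order $q^{2k/(2-k)}$, until the loss becomes bounded at $q\asymp\sqrt K$.

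For dense systems the lower bound holds for all $q$, but we have matched it only for $q\le n^{(2-k)^2/(16-4k)}$ and with $m$ unrestricted. Larger orders and the joint dependence on $m$ and $q$ remain open for dense systems. Matching upper bounds at a fixed $L$ are also open.
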